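# Universal basis functions for approximation on non-Euclidean spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which positive continuous basis functions allow a normalized radial network to approximate uniformly on general metric and non-metric spaces. Courrieu (2005) proposed exponentials of growing steepness. We replace this choice by a condition that is both necessary and sufficient. When it holds, sampled prototypes give almost sure uniform convergence to every uniformly continuous function, on every space that the sample can cover. When it fails, no choice of prototypes and weights restores convergence on all such spaces. We also characterize, by an integral test, the activations that are universal on all compact metric spaces when every neuron has its own scale. A single explicit space decides this question. Cauchy, Student and inverse multiquadric functions fail the test, although they are universal on Euclidean spaces.

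## 1. Introduction

The approximation theory of feed-forward networks on $\mathbb R^n$ was built in two stages. Particular neurons were first shown to be universal (Cybenko, 1989; Park & Sandberg, 1991). The universal ones were then characterized: for scalar product neurons, a continuous activation is universal exactly when it is not a polynomial (Leshno, Lin, Pinkus, & Schocken, 1993). For data known only through a dissimilarity $\delta$, the first stage was undertaken by Courrieu (2005). His Theorem 1 asserts that the functions $e^{-\beta\delta(x,X_i)}$, centered at $m$ random prototypes and divided by their sum, approximate each Lipschitz function uniformly, in probability, provided that $\beta=\beta(m)$ tends to infinity. He left open the investigation of other approximators with this capability. The present paper carries out the second stage for his architecture.

Related work gives sufficient conditions of several kinds. Mixtures of Gaussians are universal on compact subsets of Euclidean and Hilbert spaces (Christmann & Steinwart, 2010; Micchelli, Xu, & Zhang, 2006; Ziegel, Ginsbourger, & Dümbgen, 2024). More general spaces can be treated by first mapping them into such a space (Christmann & Steinwart, 2010; Tanguy, 2025), or by assuming a density property of the input features (Ismailov, 2026). Normalized networks are closely related to the estimator of Nadaraya (1964) and Watson (1964); see Xu, Krzyżak, and Yuille (1994). Its uniform convergence on semi-metric spaces is known for compactly supported kernels, under entropy and small ball conditions (Ferraty, Laksaci, Tadj, & Vieu, 2010). We know of no earlier characterization of the basis functions that work on arbitrary spaces when the weights are free.

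We obtain two such characterizations, without assuming that the basis functions decrease with $\delta$. Theorem 1 concerns an arbitrary sequence of functions of $\delta$ in place of $e^{-\beta(m)\delta}$. It strengthens Courrieu's theorem, once that theorem is given a covering hypothesis that it cannot do without (Proposition 1). Theorem 2 concerns one activation used at freely chosen scales.

The main difficulty is necessity, since all prototypes and all weights must be ruled out. Our starting point is the compact space of Davies (1971), on which two different measures agree on all small balls (see van Delft, 2026, for a recent account). The graphs and the cancellation used in Section 4 are his. They show directly that unnormalized radial networks can fail, but they do not settle the normalized case: normalized exponentials succeed on this very space. We add an estimate that is uniform over all possible denominators, and we modify Davies' metric so that distances have a continuous distribution.

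## 2. Problem statement

### 2.1. Input space

An input space is a non-empty set $\Omega$ with a function $\delta:\Omega\times\Omega\to[0,\infty)$ such that $\delta(x,x)=0$. Neither symmetry nor the triangle inequality is assumed. A finite family $(y_1,\dots,y_l)$ is an *$r$-net* if every $x\in\Omega$ satisfies $\delta(x,y_i)\le r$ for some $i$.

### 2.2. Sampling probability

The examples $X_1,X_2,\dots$ are independent, with law $\mu$. Every ball $\{y:\delta(x,y)\le r\}$, $r>0$, is assumed measurable and of positive probability.

**Definition 1.** The space $(\Omega,\delta,\mu)$ is *coverable* if, for every $r>0$, there are an integer $l$ and a measurable set $T\subset\Omega^l$ of $r$-nets with $\mu^l(T)>0$.

A totally bounded metric space is coverable: take for $T$ the product of the balls of radius $r/2$ around the points of an $r/2$-net. Each such space carries a sampling probability, for instance one with atoms on a countable dense set. A compact topological space is also coverable if $\delta$ is continuous and $\mu$ is a Borel probability charging all non-empty open sets. Indeed, it is covered by finitely many non-empty open sets $O_i$ with $\delta<r$ on $O_i\times O_i$, and one takes $T=\prod_iO_i$.

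### 2.3. Objective function

We consider real valued functions, since finitely many outputs can be treated separately. Put
$$\|f\|=\sup_\Omega|f|,\qquad \omega_f(r)=\sup\{|f(x)-f(y)|:\delta(x,y)\le r\}.$$
The function $f$ is *uniformly continuous* if $\omega_f(r)\to0$ as $r\to0$, and *Lipschitz* if $|f(x)-f(y)|\le C\delta(x,y)$ for some constant $C$. On a coverable space, a uniformly continuous function is bounded, because finite nets exist.

## 3. Approximation method

### 3.1. Networks with a common profile

A *profile* is any continuous function $\psi:[0,\infty)\to(0,\infty)$. An *approximator with profile $\psi$* is a function
$$\varphi(x)=\frac{\sum_i w_i\,\psi(\delta(x,y_i))}{\sum_i\psi(\delta(x,y_i))},\tag{1}$$
with finitely many prototypes $y_i\in\Omega$ and real weights $w_i$. Courrieu's networks use the profiles $\psi_m(t)=e^{-\beta(m)t}$.

### 3.2. Networks with variable scales

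Given one profile $\sigma$, a *$\sigma$-network* is a function
$$\varphi(x)=\frac{\sum_i w_i\,\sigma(\beta_i\delta(x,y_i))}{\sum_i\sigma(\beta_i\delta(x,y_i))},\tag{2}$$
where the finitely many scales $\beta_i>0$ are also free. Prototypes and scales may be repeated.

## 4. Test spaces

### 4.1. Construction

Let $n_1,n_2,\dots$ be positive even integers with $\sum_k1/n_k<\infty$. We define finite sets $G_k$, each with a reflexive symmetric relation $\sim$ and a sign function $s_k$.

Let $G_0=\{-1,1\}$, with all pairs related and $s_0(u)=u$. For $k\ge1$, let
$$G_k=\{1,\dots,n_k\}\times\{0,1,\dots,n_k\}.$$
The points $(i,0)$ are *hubs* and have sign $-1$. The other points are *leaves* and have sign $+1$. Any two hubs are related, and a leaf $(i,l)$ is related only to itself and to $(i,0)$. Thus a hub is related to $n_k$ hubs and $n_k$ leaves, and a leaf to one point of each kind. Consequently,
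$$\sum_{u\sim v}s_k(u)=0\qquad(v\in G_k,\ k\ge0).\tag{3}$$

Let $\Lambda=\prod_{k\ge0}G_k$. Let $P$ be the product of the uniform probabilities, and $\mathbb E$ its expectation. For $R\ge0$, the event
$$A_R=\{x:\ x_j\text{ is a hub for some }j>R\}$$
has probability at most $\sum_{j>R}1/n_j$. Hence the sign $s(x)=\prod_{k\ge0}s_k(x_k)$ is defined almost everywhere.

For $y\in\Lambda$, put
$$D_k(y)=\{x:\ x_j=y_j\text{ for }j<k,\ x_k\sim y_k\},\qquad S_k(y)=D_k(y)\setminus D_{k+1}(y).$$
The sets $D_k(y)$ decrease from $\Lambda$ to $\{y\}$. For $x\ne y$, let $k(x,y)$ be the index $k$ with $x\in S_k(y)$, and put $k(y,y)=\infty$. This function is symmetric. Membership of $x$ in $S_k(y)$ depends only on $x_0,\dots,x_{k+1}$.

Finally, let $\pi(i,l)\in\{0,1\}$ be the parity of $i$, and put
$$U_k(x,y)=\sum_{j\ge k+2}2^{k+1-j}\,|\pi(x_j)-\pi(y_j)|\in[0,1].$$
Define $d(y,y)=0$ and
$$d(x,y)=2^{-(k+U_k(x,y))/2}\qquad\text{for }x\in S_k(y).$$
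In particular,
$$2^{-(k+1)/2}\le d(x,y)\le2^{-k/2}\qquad\text{for }x\in S_k(y).\tag{4}$$

**Lemma 1.** *The function $d$ is a metric that induces the product topology. Hence $(\Lambda,d)$ is compact.*

The verification is in the Appendix. We write $\Lambda^*$ for the metric space obtained with $n_k=2^{k^2}$.

### 4.2. Cancellation

Call a function $a$ on $\Lambda$ *radial about $y$* if there are bounded Borel functions $H_k$ on $[0,1]$ such that $a(x)=H_k(U_k(x,y))$ on $S_k(y)$, for every $k\ge0$.

**Lemma 2.** *Let $a$ be radial about $y$, and write $S_k=S_k(y)$.*

(i) *One has $P(S_k)\ge c_k:=(|G_0|\cdots|G_{k+1}|)^{-1}$ and $P(S_0)\ge1/2$. For $k\ge1$, one has $P(S_k)\le2/n_k$.*

(ii) *One has $\mathbb E[a1_{S_k}]=P(S_k)\int_0^1H_k$. If $k<R$, then $\mathbb E[a1_{S_k}1_{A_R}]=P(A_R)\,\mathbb E[a1_{S_k}]$.*

(iii) *If $a$ is integrable, then $\mathbb E[sa]=0$.*

**Proof.**

(i) Replacing $y_k$ by a different related point gives an element of $S_k$. So $S_k$ contains a cylinder on the coordinates $0,\dots,k+1$. The set $S_0$ contains every $x$ with $x_0\ne y_0$. For $k\ge1$, at most $2n_k$ of the $n_k(n_k+1)$ points of $G_k$ are related to $y_k$.

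(ii) The parities are independent fair bits, because the $n_j$ are even. Thus $U_k(\cdot,y)$ is uniform on $[0,1]$ and independent of $S_k$. The event $A_R$ depends only on the second components of the $x_j$, $j>R$. When $k<R$, the function $a1_{S_k}$ does not depend on these components.

(iii) For $j\in\{k,k+1\}$, the function $s\,1_{D_j(y)}H_k(U_k(\cdot,y))$ is the product of $s_j(x_j)1_{\{x_j\sim y_j\}}$ and a bounded function of the other coordinates. Its mean is zero by (3). Subtracting the two cases gives $\mathbb E[sa1_{S_k}]=0$. It remains to sum over $k$, using $P(\{y\})=0$. □

### 4.3. A lower bound for all weights

**Lemma 3.** *Let $f:\Lambda\to\{-1,1\}$ be Borel and $0<\varepsilon<1$. Let $a_1,\dots,a_l$ be positive integrable functions, each radial about some point, such that*
$$\mathbb E[a_i1_{\{f\ne s\}}]\le\frac\varepsilon2\,\mathbb Ea_i.\tag{5}$$
*Put $Z=\sum_ia_i$ and $\varphi=\sum_iw_ia_i/Z$, with arbitrary real weights. Then $\mathbb E[|f-\varphi|Z]\ge(1-\varepsilon)\mathbb EZ$, and hence $\|f-\varphi\|\ge1-\varepsilon$.*

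**Proof.** Lemma 2(iii) gives $\mathbb E[s\varphi Z]=0$. Therefore
$$\mathbb E[|f-\varphi|Z]\ge\mathbb E[s(f-\varphi)Z]=\mathbb E[sfZ]=\mathbb EZ-2\,\mathbb E[Z1_{\{f\ne s\}}]\ge(1-\varepsilon)\mathbb EZ.\qquad\square$$

## 5. Uniform approximation capability

### 5.1. Admissible sequences of profiles

For a sequence of profiles $(\psi_m)$, put
$$q_m(r,\eta)=\frac{\sup_{t\ge r}\psi_m(t)}{\min_{0\le t\le\eta}\psi_m(t)}\in(0,\infty].$$

**Definition 2.** The sequence $(\psi_m)$ is *localizing* if, for every $r>0$ and every infinite set $M$ of indices, there is $\eta>0$ such that
$$\inf_{m\in M}q_m(r,\eta)=0.$$

The next lemma shows that all balls of a given radius receive a fixed fraction of the sample. No uniform law of large numbers is required.

**Lemma 4.** *On a coverable space there are numbers $c(\eta)>0$ with the following property. Almost surely, for every $\eta>0$ and all sufficiently large $m$,*
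$$\#\{i\le m:\delta(x,X_i)\le\eta\}\ge c(\eta)\,m\qquad\text{for all }x\in\Omega.$$

**Proof.** It suffices to treat the countably many radii $\eta=1/j$. Take $l$ and $T$ from Definition 1, and cut the sample into consecutive blocks of length $l$. By the strong law of large numbers, the number of complete blocks among $X_1,\dots,X_m$ that belong to $T$ is eventually at least $m\mu^l(T)/(2l)$. Each of them meets every ball of radius $\eta$. □

**Theorem 1.** *For any sequence of profiles $(\psi_m)$, the following are equivalent.*

(a) *The sequence is localizing.*

(b) *On every coverable space, almost surely, for all uniformly continuous $f$,*
$$\sup_{x\in\Omega}\left|f(x)-\frac{\sum_{i=1}^mf(X_i)\,\psi_m(\delta(x,X_i))}{\sum_{i=1}^m\psi_m(\delta(x,X_i))}\right|\longrightarrow0.$$

(c) *On every coverable space, each Lipschitz function is the uniform limit of some approximators $\varphi_m$ with profiles $\psi_m$. Here the number of prototypes, their positions and the weights are unrestricted.*

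*If the profiles are non-increasing, these conditions are also equivalent to (c) restricted to compact metric spaces.*

*More precisely, if (a) fails, there is an infinite set $M$ with the following property. For every $\varepsilon\in(0,1)$, there are a coverable space and a Lipschitz function $f$ on it, with values $\pm1$, such that $\|f-\varphi\|\ge1-\varepsilon$ for every approximator $\varphi$ with profile $\psi_m$, $m\in M$. For non-increasing profiles, the space can be taken compact and metric.*

The zero function has error $1$, so the failure is essentially as large as possible.

**Proof.** Clearly (b) implies (c). We prove that (a) implies (b), and then the last assertion.

**Step 1: sufficiency.** Fix a sample for which Lemma 4 holds, and let $\varphi_m$ be the approximator in (b). As is usual in kernel regression, we separate the prototypes with $\delta(x,X_i)\le r$ from the others. For all $r,\eta>0$ and all large $m$, this gives
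$$\|f-\varphi_m\|\le\omega_f(r)+\frac{2\|f\|}{c(\eta)}\,q_m(r,\eta).\tag{6}$$

Suppose that $\|f-\varphi_m\|>\varepsilon>0$ for all $m$ in an infinite set $M$. Choose $r$ with $\omega_f(r)\le\varepsilon/2$, and then $\eta$ as in Definition 2. Every $q_m(r,\eta)$ is positive, so arbitrarily small values occur at arbitrarily large $m\in M$. This contradicts (6).

**Step 2: choice of the test space.** Suppose that Definition 2 fails for $r$ and $M$. For $k\ge0$, put
$$\eta_k=r\,2^{-(k+1)/2},\qquad C_k=\max\Big(1,\ \sup_{m\in M}\frac1{q_m(r,\eta_k)}\Big)<\infty.$$
Construct $\Lambda$ with even integers $n_k$ so large that
$$\sum_{k\ge1}\frac{2C_0+4C_k}{n_k}\le\frac\varepsilon4.$$
Let $f(x)=x_0$, so that $f=s$ outside $A_0$.

Consider a positive function $a$, radial about some $y$, such that for some $b>0$,
$$a\ge b\ \text{ on }S_0(y),\qquad a\le2C_kb\ \text{ on }S_k(y)\quad(k\ge0).\tag{7}$$
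By Lemma 2(i), $a$ is integrable, $\mathbb Ea\ge b/2$, and
$$\mathbb E[a1_{A_0}]\le2C_0b\,P(A_0)+\sum_{k\ge1}\frac{4C_kb}{n_k}\le\frac{\varepsilon b}4.$$
Thus (7) implies (5).

**Step 3: non-increasing profiles.** Take $\Omega=\Lambda$, $\delta=rd$ and $\mu=P$. If $x_0\ne y_0$, then $\delta(x,y)\ge r/\sqrt2$, so $f$ is Lipschitz. For $m\in M$ and $x\in S_k(y)$, inequality (4) gives
$$\psi_m(r)\le\psi_m(\delta(x,y))\le\psi_m(\eta_k)\le C_k\psi_m(r).$$
So every function $\psi_m(\delta(\cdot,y))$ is radial and satisfies (7), and Lemma 3 applies.

**Step 4: arbitrary profiles.** For $m\in M$ and $k\ge1$, let $t_{m,k}$ minimize $\psi_m$ on $[0,\eta_k]$. Put $t_{m,\infty}=0$, and choose $t_{m,0}\ge r$ such that
$$2\psi_m(t_{m,0})\ge\min\Big(\psi_m(0),\ \sup_{t\ge r}\psi_m(t)\Big).$$
For $1\le k<\infty$, the value $\psi_m(t_{m,k})$ is at most $\psi_m(0)$ and at most $C_k\sup_{t\ge r}\psi_m(t)$. Hence
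$$\psi_m(t_{m,k})\le2C_k\,\psi_m(t_{m,0}),\tag{8}$$
which also holds for $k=0$.

Take $\Omega=\Lambda\times M$, let $\mu$ be the product of $P$ with any probability on $M$, and define
$$\delta\big((x,m),(y,m')\big)=t_{m,k(x,y)},\qquad f(x,m)=x_0.$$
If $x$ and $y$ agree on the coordinates $0,\dots,k$, with $k\ge1$, this dissimilarity is at most $\eta_k$. These coordinates partition $\Omega$ into finitely many sets of positive probability. Hence all balls have positive probability and the space is coverable. If $x_0\ne y_0$, the dissimilarity is at least $r$, so $f$ is Lipschitz.

Fix $m\in M$, and restrict an approximator with profile $\psi_m$ to $\Lambda\times\{m\}$. Any prototype $(y,m')$ contributes the function $a(x)=\psi_m(t_{m,k(x,y)})$. This function is radial about $y$, and it satisfies (7) by (8). Lemma 3 completes the proof. □

### 5.2. Admissible metric spaces

Courrieu (2005) does not assume coverability. The proof of his Lemma 1 estimates the distance to the sample at each fixed point, whereas its conclusion concerns a supremum over all points. The following result shows that an additional hypothesis is needed, and that Definition 1 excludes no metric space on which the theorem could hold.

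**Proposition 1.** *Let $(\Omega,\delta)$ be a metric space that is not totally bounded, $\mu$ a sampling probability, and $(\psi_m)$ any sequence of profiles. There is a bounded Lipschitz function $f$ such that, almost surely, for every $m$, all approximators with profile $\psi_m$ and prototypes $X_1,\dots,X_m$ satisfy $\|f-\varphi\|\ge1$.*

**Proof.** Choose $r>0$ and points $z_1,z_2,\dots$ at mutual distances at least $r$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of the sample, and put
$$f(x)=\sum_n\xi_n\max\big(0,\,1-2\delta(x,z_n)/r\big).$$
At most one term is non-zero at each point, so $f$ is bounded and Lipschitz, and $f(z_n)=\xi_n$.

If $\|f-\varphi\|<1$ for some weights, the same is true for some rational weights, and then $\xi_n\varphi(z_n)>0$ for all $n$. For a fixed sample, there are countably many choices of $m$ and of rational weights. For each choice, this last event has probability zero. Fubini's theorem provides a fixed sequence of signs with the required property. □

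## 6. Approximation with variable scales

### 6.1. Foundations

We now fix one profile $\sigma$, and write
$$I(u,v)=\int_u^v\sigma(t)\,\frac{dt}t.$$

**Definition 3.** The profile $\sigma$ is *steep* if, for every $L>2$,
$$\inf_{t>0}\frac{I(2t,Lt)}{I(t,2t)}=0.$$

Let $\mathcal H$ be the set of non-empty finite sums $\sum_j\lambda_j\sigma(\beta_j\,\cdot)$ with $\lambda_j,\beta_j>0$.

**Lemma 5.** *Let $\sigma$ be steep, $0<\rho<\eta$, $D\ge2\eta$ and $\theta>0$. There is $h\in\mathcal H$ with $h\ge1$ on $[\rho,\eta]$ and $h\le\theta$ on $[2\eta,D]$. If $\sigma$ is bounded, one may also take $\rho=0$.*

**Proof.** For $0<u\le\eta/2$ and $t>0$, put
$$h_{u,t}(r)=\frac2{I(t,2t)}\int_{t/2}^{2t}\sigma(vr/u)\,\frac{dv}v.$$
For $r>0$, the integral equals $I\big(tr/(2u),\,2tr/u\big)$. Therefore
$$h_{u,t}\ge2\ \text{ on }[u,2u],\qquad h_{u,t}\le\frac{2I(2t,2Dt/u)}{I(t,2t)}\ \text{ on }[2\eta,D].$$
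By steepness, the last bound can be made arbitrarily small by the choice of $t$.

Choose $n$ with $2^{-n}\eta\le\rho$. Add these functions for $u=\eta/2,\dots,\eta/2^n$, with each bound at most $\theta/(2n)$. The sum is at least $2$ on $[\rho,\eta]$ and at most $\theta/2$ on $[2\eta,D]$. Riemann sums of the integrals belong to $\mathcal H$ and converge uniformly on $[0,D]$, which gives $h$.

If $\sigma$ is bounded, then $h_{u,t}(0)\ge4\sigma(0)/\sup\sigma$ for every $t$. Multiply by $\sup\sigma/\sigma(0)$, choose $t$ as above, and take a Riemann sum. This gives an element of $\mathcal H$ that exceeds $1$ at $0$ and is at most $\theta/2$ on $[2\eta,D]$. By continuity, it exceeds $1$ on some interval $[0,\rho']$ with $0<\rho'<\eta$. Add to it the function already constructed for $\rho'$ and $\theta/2$. □

For unbounded profiles, isolated points of the input space need a separate correction.

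**Lemma 6.** *Let $\sigma$ be steep and $0<r_1<\dots<r_n$. There is $p$ in the linear span of $\mathcal H$ with $p(0)=1$ and $p(r_1)=\dots=p(r_n)=0$.*

**Proof.** Otherwise there are constants $b_j$ with $p(0)=\sum_jb_jp(r_j)$ for all $p$ in the span. They are not all zero, since $\sigma(0)>0$. After deleting the zero terms, we may assume $b_1\ne0$.

The span is invariant under dilations, so $\sum_jb_jp(r_j)=\sum_jb_jp(2r_j)$. Solving for $p(r_1)$ and dilating again gives a finite identity
$$p(r)=\sum_ib'_i\,p(\kappa_ir)\qquad(r>0),$$
with all $\kappa_i>1$ and with constants independent of $p$ and $r$. Substituting this identity into itself sufficiently often, we obtain a finite identity $p(1)=\sum_ib''_ip(t_i)$ with all $t_i\ge2$. Lemma 5 gives $h\in\mathcal H$ with $h(1)\ge1$ and all $h(t_i)$ arbitrarily small, a contradiction. □

### 6.2. Characterization

**Theorem 2.** *For any profile $\sigma$, the following are equivalent.*

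(a) *The profile is steep.*

(b) *The $\sigma$-networks are dense in $C(\Omega)$ for every compact metric space $\Omega$.*

(c) *The $\sigma$-networks are dense in $C(\Lambda^*)$.*

*If $\sigma$ is steep and bounded, the $\sigma$-networks also uniformly approximate every uniformly continuous function on every coverable space with bounded $\delta$.*

*If $\sigma$ is not steep, then for every $\varepsilon\in(0,1)$ there is a Lipschitz function $f:\Lambda^*\to\{-1,1\}$ such that $\|f-\varphi\|\ge1-\varepsilon$ for all $\sigma$-networks $\varphi$.*

**Proof.** Condition (b) implies (c) by Lemma 1.

**Step 1: failure on $\Lambda^*$.** Suppose that $\sigma$ is not steep. There are $C$ and $L$ with $I(t,2t)\le C\,I(2t,Lt)$ for all $t>0$. Enlarging $L$, we may take $L=2^{(K+1)/2}$ with an integer $K\ge2$.

For any $\beta>0$ and $y\in\Lambda^*$, the function $a(x)=\sigma(\beta d(x,y))$ is radial about $y$. By Lemma 2(ii), $\mathbb E[a1_{S_k(y)}]=P(S_k(y))\,J_k$, where
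$$J_k=\int_0^1\sigma\big(\beta2^{-(k+u)/2}\big)\,du=\frac2{\ln2}\,I\big(\beta2^{-(k+1)/2},\,\beta2^{-k/2}\big).$$
Taking $t=\beta2^{-(k+1)/2}$ shows that
$$J_k\le C\,(J_{k-K}+\dots+J_{k-2})\qquad(k\ge K).$$
Beyond index $K$, the partial sums of the $J_k$ thus grow by a factor of at most $1+C$ at each step. With Lemma 2(i), this gives, for all $k\ge0$,
$$J_k\le(1+C)^k(J_0+\dots+J_K)\le\frac{(1+C)^k}{c_K}\,\mathbb Ea.$$
The first inequality shows that $a$ is integrable, since $n_k=2^{k^2}$.

Let $R\ge1$. We use Lemma 2(ii) for $k<R$, and the last display for $k\ge R$, to obtain
$$\mathbb E[a1_{A_R}]\le\Big(P(A_R)+\frac2{c_K}\sum_{k\ge R}\frac{(1+C)^k}{2^{k^2}}\Big)\,\mathbb Ea.$$
The factor in parentheses depends on neither $\beta$ nor $y$, and it tends to zero as $R\to\infty$. Choose $R$ so that it is at most $\varepsilon/2$, and put
$$f(x)=s_0(x_0)\cdots s_R(x_R).$$
If $f(x)\ne f(x')$, then $d(x,x')\ge2^{-(R+1)/2}$, so $f$ is Lipschitz. Also $f=s$ outside $A_R$, so (5) holds for every neuron. Lemma 3 gives the last assertion of the theorem. In particular, (c) implies (a).

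**Step 2: reduction to quotients.** Suppose from now on that $\sigma$ is steep and $\delta$ is bounded. Consider finitely many functions $a_i=\sigma(\beta_i\delta(\cdot,y_i))$, and let
$$N=\sum_ib_ia_i,\qquad Z=\sum_i\lambda_ia_i,$$
where the $b_i$ are real and the $\lambda_i\ge0$ are not all zero.

Each $a_i$ lies between two positive constants. Replacing the $\lambda_i$ by nearby positive rationals therefore changes $N/Z$ by an arbitrarily small amount, uniformly. After clearing denominators and repeating neurons, the new quotient has the form (2). So it suffices to approximate by such quotients $N/Z$.

**Step 3: compact metric spaces.** Let $f\in C(\Omega)$ and $\varepsilon>0$. Choose $\eta>0$ with $\omega_f(2\eta)\le\varepsilon$, and put $D=\max(2\eta,\sup\delta)$.

Let $F$ be the set of points $x$ for which no $y$ satisfies $0<\delta(x,y)<\eta$. It is finite and consists of isolated points, so $\Omega\setminus F$ is compact. The open sets $\{x:\rho<\delta(x,y)<\eta\}$, with $y\in\Omega$ and $0<\rho<\eta$, cover $\Omega\setminus F$. Hence there are a non-empty finite set $\chi$ and $\rho\in(0,\eta)$ such that every $x\notin F$ satisfies $\delta(x,y)\in[\rho,\eta]$ for some $y\in\chi$.

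By Lemma 6, choose $p$ with $p(0)=1$ that vanishes at all non-zero distances between points of $F$. Put $v_z=p(\delta(\cdot,z))$ for $z\in F$. Now take $\theta>0$ and $h$ from Lemma 5, and define
$$Z(x)=\sum_{y\in\chi}h(\delta(x,y)),\qquad N_0(x)=\sum_{y\in\chi}f(y)\,h(\delta(x,y)),$$
$$e(x)=\sum_{y\in\chi,\ \delta(x,y)>2\eta}\big(f(y)-f(x)\big)\,h(\delta(x,y)).$$
Everywhere on $\Omega$,
$$|N_0-fZ-e|\le\varepsilon Z,\qquad |e|\le2\|f\|\,|\chi|\,\theta.$$

Put $N=N_0-\sum_{z\in F}e(z)v_z$. On $F$ one has $N=N_0-e$, so $|N/Z-f|\le\varepsilon$. Outside $F$ one has $Z\ge1$, so
$$|N/Z-f|\le\varepsilon+2\|f\|\,|\chi|\,\theta\Big(1+\sum_{z\in F}\|v_z\|\Big).$$
The set $\chi$ and the functions $v_z$ were fixed before $\theta$. For small $\theta$, the error is at most $2\varepsilon$. Thus (a) implies (b).

**Step 4: non-metric spaces.** Let $\sigma$ be bounded, the space coverable, and $f$ uniformly continuous. Choose $\eta$ and $D$ as in Step 3, take for $\chi$ an $\eta$-net, and apply Lemma 5 with $\rho=0$. Then $Z\ge1$ everywhere, and $\|N_0/Z-f\|\le\varepsilon+2\|f\|\,|\chi|\,\theta$. □

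## 7. The example of decreasing profiles

### 7.1. A simpler criterion

**Corollary 1.** *A non-increasing profile $\sigma$ is steep if and only if*
$$\inf_{t>0}\frac{\sigma(2t)}{\sigma(t)}=0.\tag{9}$$
*If (9) holds, networks with one common scale and weights $w_i=f(y_i)$ uniformly approximate every uniformly continuous $f$ on every coverable space. If (9) fails, the $\sigma$-networks are not even dense in $L^2(\Lambda^*,P)$.*

**Proof.** Take as prototypes an $\eta$-net of $l$ points, with scale $\beta=t/\eta$. The splitting used for (6) gives
$$\|f-\varphi\|\le\omega_f(2\eta)+2\|f\|\,l\,\frac{\sigma(2t)}{\sigma(t)}.$$
Under (9), this can be made arbitrarily small, and $\sigma$ is steep by Theorem 2.

Suppose instead that $\sigma(2t)\ge c\,\sigma(t)$ for all $t$, with $0<c\le1$. Then $I(2t,4t)\ge c\,I(t,2t)$, so $\sigma$ is not steep. By (4), each function $a=\sigma(\beta d(\cdot,y))$ satisfies $\sigma(\beta)\le a\le c^{-k-1}\sigma(\beta)$ on $S_k(y)$. Hence $\|a\|_{L^2}\le\Gamma\,\mathbb Ea$, where
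$$\Gamma^2=c^{-2}+2\sum_{k\ge1}c^{-2k-2}\,2^{-k^2}<\infty.$$
The same inequality holds for every sum $Z$ of such functions. For the function $f$ of Step 1 in Theorem 2, Lemma 3 and the Cauchy–Schwarz inequality give $\|f-\varphi\|_{L^2}\ge(1-\varepsilon)/\Gamma$. □

### 7.2. Usual basis functions

For $\psi_m(t)=e^{-\beta_mt}$ with $\beta_m>0$, one has $q_m(r,\eta)=e^{-\beta_m(r-\eta)}$. The sequence is localizing exactly when $\beta_m\to\infty$. On coverable spaces, Courrieu's conclusion therefore holds almost surely and for all uniformly continuous functions at once. His hypothesis on $\beta_m$ is also necessary, even for compact metric spaces with freely chosen prototypes and weights.

Much slower decay is admissible. Suppose that $\sigma$ is non-increasing, $\sigma(2t)/\sigma(t)\to0$ as $t\to\infty$, and $\beta_m\to\infty$. Then the profiles $\sigma(\beta_m\,\cdot)$ are localizing, with $\eta=r/2$. This covers $\exp(-t^\alpha)$ and $\exp(-\ln^{1+\alpha}(1+t))$ for every $\alpha>0$.

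For $\psi_m(t)=(1+\beta_mt)^{-p_m}$, with $\beta_m\ge1$ and $p_m>0$, one has, for $\eta<r$,
$$(\eta/r)^{p_m}\le q_m(r,\eta)\le\Big(\frac{1+\eta}{1+r}\Big)^{p_m}.$$
This sequence is localizing exactly when $p_m\to\infty$. No growth of $\beta_m$ compensates for a bounded exponent.

The profiles $(1+t^2)^{-p}$, $p>0$, include the Cauchy, Student and inverse multiquadric functions. They are mixtures of Gaussians, so their unnormalized networks are universal on compact subsets of Hilbert spaces (Ziegel et al., 2024, Section 3). By Step 2 of Theorem 2, the same is true of their normalized networks. However, $\sigma(2t)\ge4^{-p}\sigma(t)$, so all of them fail on $\Lambda^*$.

The inverse distance weights $t^{-p}$ of Shepard (1968) fail there as well. Indeed, Step 1 of Theorem 2 uses only the values of $\sigma$ on $(0,\infty)$, since the prototypes form a null set.

## 8. Conclusion

We have characterized the positive continuous basis functions for which normalized radial networks approximate uniformly on general data spaces. For a prescribed sequence of profiles, the condition is localization. If some choice of prototypes and weights succeeds on all coverable spaces, then so does the plain average of the sampled values in Theorem 1(b). For one activation with free scales, the condition is steepness, and it can be tested on the single compact metric space $\Lambda^*$. These are criteria for success on all spaces, and a profile that fails them may still work on a particular one. Two cases are not settled here: profiles that vanish or change sign, and the exact condition in Theorem 1 for non-monotone profiles when only metric spaces are considered.

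## Appendix. Proof of Lemma 1

The function $d$ is symmetric and vanishes only on the diagonal. Let $x,y,z$ be distinct, and put $k=k(x,y)$.

If $k(x,z)$ and $k(z,y)$ are both at most $k+1$, then (4) gives
$$d(x,z)+d(z,y)\ge2\cdot2^{-(k+2)/2}=2^{-k/2}\ge d(x,y).$$

Otherwise, by symmetry, we may assume that $l=k(x,z)\ge k+2$. Then $x_j=z_j$ for $j<l$. Hence $k(z,y)=k$, and
$$|U_k(x,y)-U_k(z,y)|\le\sum_{j\ge l}2^{k+1-j}=2^{k+2-l}\le2^{(k+2-l)/2}.$$
On $[0,1]$, the derivative of $u\mapsto2^{-(k+u)/2}$ has absolute value at most $\frac{\ln2}2\,2^{-k/2}$. Since $\frac{\ln2}2<2^{-3/2}$,
$$d(x,y)-d(z,y)\le2^{-3/2}\,2^{-k/2}\,2^{(k+2-l)/2}=2^{-(l+1)/2}\le d(x,z).$$
This proves the triangle inequality.

Finally, agreement of $x$ and $y$ on the coordinates $0,\dots,k$ implies $d(x,y)\le2^{-k/2}$, and it follows from $d(x,y)<2^{-(k+1)/2}$. So $d$ induces the product topology. □

## References

Christmann, A., & Steinwart, I. (2010). Universal kernels on non-standard input spaces. *Advances in Neural Information Processing Systems*, 23.

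Courrieu, P. (2005). Function approximation on non-Euclidean spaces. *Neural Networks*, 18, 91–102.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2, 303–314.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 157–160.

Ferraty, F., Laksaci, A., Tadj, A., & Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *Journal of Statistical Planning and Inference*, 140, 335–352.

Ismailov, V. (2026). Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 861–867.

Micchelli, C. A., Xu, Y., & Zhang, H. (2006). Universal kernels. *Journal of Machine Learning Research*, 7, 2651–2667.

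Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability and Its Applications*, 9, 141–142.

Park, J., & Sandberg, I. W. (1991). Universal approximation using radial-basis-function networks. *Neural Computation*, 3, 246–257.

Shepard, D. (1968). A two-dimensional interpolation function for irregularly-spaced data. *Proceedings of the 23rd ACM National Conference*, 517–524.

Tanguy, E. (2025). Explicit universal and approximate-universal kernels on compact metric spaces. arXiv:2506.03661.

van Delft, A. (2026). Geometric and measure-theoretic characterizations of the measure-determining property of balls in metric spaces. arXiv:2610.25698.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā, Series A*, 26, 359–372.

Xu, L., Krzyżak, A., & Yuille, A. (1994). On radial basis function nets and kernel regression: Statistical consistency, convergence rates, and receptive field size. *Neural Networks*, 7, 609–628.

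Ziegel, J., Ginsbourger, D., & Dümbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli*, 30. arXiv:2206.07588.
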